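# The Price of a Rendezvous: Sharp Sampling Schedules for Timely Decisions at Small Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker must predict an adverse event before it occurs, and pays a fee $c$ for each sample of a time series. Alaa and van der Schaar showed that she can set the date of each sample when she takes the previous one. We determine these dates as $c\to0$ for two families of scalar diffusions, in which the belief of a continuous observer is a function of time and the current reading. We assume that delay is paid until the decision or the event, that missing the deadline costs more than wrongly ruling out the event, and that a continuous observer would not stop at once.

With $L=\log(1/c)$, the optimal risk exceeds the risk under free continuous observation by $c(\kappa L^2-\kappa'L\log L+O(L))$. The constants $\kappa,\kappa'$ are explicit combinations of exit probabilities. An explicit schedule attains this expansion, and every policy that attains it follows the same schedule up to an average relative error $O(1/L)$, with individual errors capped at one. We also find, up to constant factors, the least excess risk achievable with $n$ samples on average. For the classical Wiener test it is of order $n^{-1/4}e^{-\sqrt n}$.

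## 1 Introduction

A clinician who monitors a patient has to decide when to order the next test and when to stop testing and act. Frequent tests are expensive, while infrequent ones may reveal a deterioration too late. Alaa and van der Schaar [1] modeled this task as a Bayesian test with costly samples and a deadline that depends on the observed series. Their main result [1, Theorem 3] describes the optimal policy by a context-dependent continuation set and a *rendezvous*, the waiting time until the next sample.

That theorem does not locate the continuation set or evaluate the optimal risk. Its rendezvous formula is derived by assuming that the decision-maker stops at the next sample, and does not involve the sampling fee. It therefore leaves open how many samples she should buy, and when.

We answer these questions for a small fee, in the two diffusion models and under the loss of Section 2. Theorem 1 gives an explicit continuation set and rendezvous, a two-term expansion of the optimal risk, and a lower bound for all adaptive policies that penalizes departures from this rendezvous. The rendezvous is the smaller of two waiting times. One limits *surprise*, the chance that the belief enters the stopping region unobserved. The other limits *suspense*, the chance that the series reaches a critical threshold. Our model class is narrower than the Markov class of [1]. It contains both deadline mechanisms illustrated there, a Poisson clock and a hitting time.

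**Related Works** The closest result is that of Dyrssen and Ekström [3]. They treat the Wiener test with costly samples and no deadline, and characterize the value and the sampling times through the fixed point of an operator. Their problem is a special case of ours. Fixed-point or free-boundary characterizations are also known for discrete-time active sensing with deadlines [2], quickest detection [4, 5] and inspection problems [6]. Convergence to the continuously observed problem is proved in [4]. Random deadlines with an exogenous supply of observations are studied in [7–9].

On the asymptotic side, Bartroff [10] finds first-order optimal multistage samplers, together with a converse, for a drifting Brownian motion and a distant boundary. In his regime the number of stages stays bounded. Dupuis and Wang [11] show, for a class of stopping problems, that observing with period $h$ loses an amount of order $h$. To our knowledge, the expansion and the budget rate proved here are new even for the problem of [3].

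We borrow several ideas. Describing a schedule by a density of checks goes back to Keller [12], and refining time steps near a boundary is familiar from exit-time simulation [13]. In Lemma 1 we use a standard change of measure, as in [8], and bound the speed of a free boundary through its level curves, as in [14].

## 2 Timely Decision Making with Costly Samples

**Time Series Model** The series $X$ starts at a known point $x_0$, below a threshold $\eta\in(x_0,\infty]$. Let $\sigma$ be the first time that $X$ reaches $\eta$. A latent variable $\Theta\in\{0,1\}$ indicates whether the adverse event threatens. The event occurs at time $\tau$, and is triggered either at $\sigma$ or by a shock at time $\zeta$. Below, $W$ is a standard Brownian motion.

- **Model I (unknown drift).** Here $\mathbb P(\Theta=1)=p\in(0,1)$ and $X_t=x_0+b_\Theta t+W_t$, with $W$ independent of $\Theta$ and $\rho=b_1-b_0>0$. If $\Theta=0$, then $\zeta=\tau=\infty$. If $\Theta=1$, then $\zeta$ is an independent exponential time of rate $\lambda\ge0$, and $\tau=\sigma\wedge\zeta$. Put $m=(b_0+b_1)/2+\lambda/\rho$. When $\eta<\infty$ we assume $m\ge0$, which covers the usual choices $b_0=0$ and $b_0=-b_1$. The Wiener test is the case $\eta=\infty$, $\lambda=0$.

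- **Model II (context-dependent drift and hazard).** Here $dX_t=b(X_t)dt+dW_t$ and the shock arrives at rate $\gamma(X_t)\ge0$, where $b$ and $\gamma$ are bounded and smooth. We set $\tau=\sigma\wedge\zeta$ and $\Theta=\mathbf 1_{\{\tau<\infty\}}$. We assume that $\mathbb P_x(\tau<\infty)$ increases from $0$ to $1$ on $(-\infty,\eta)$, with positive derivative.

**Information** The decision-maker observes the event when it occurs, and otherwise sees only the samples she buys. Between samples, the only possible news ends the problem, so it suffices to consider rendezvous policies (cf. [1, Theorem 2]).

Such a policy $\pi$ has epochs $0=t_0<t_1<\cdots$. At $t_j$ it uses the samples so far, and possibly an independent random seed, to choose either the next sampling time or a decision time $T\ge t_j$ and a verdict $\hat\theta\in\{0,1\}$. This plan is carried out until the event interrupts it. Let $N$ be the number of sampling times $t_j<\tau$ with $j\ge1$.

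**Policies and Risks** Fix $C_0,C_1,C_d>0$ and $C_r>C_1$. The risk of $\pi$ is

$$
R(\pi)=\mathbb E\Big[\big(C_1\mathbf 1_{\{\hat\theta=0,\Theta=1\}}+C_0\mathbf 1_{\{\hat\theta=1,\Theta=0\}}\big)\mathbf 1_{\{T<\tau\}}+C_r\mathbf 1_{\{T\ge\tau\}}+C_d\,(T\wedge\tau)+cN\Big].
$$

This differs from the loss in [1] in two conventions. A verdict issued exactly at $\tau$ is late. Also, accumulated delay is not refunded when the deadline is missed, as is the case for the running costs in [2].

Throughout, $L=\log(1/c)$ and $c$ is sufficiently small. The letters $K$ and $k$ denote large and small positive constants that may change from line to line. They may depend on the model, the initial state and the fixed costs, but not on $c$ or the policy. The same holds for the constants in $O(\cdot)$ and $\asymp$.

## 3 Structure of the Optimal Policy at Small Cost

We first describe a benchmark observer who sees the whole path for free. We then measure how many samples are needed to imitate her.

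### 3.1 Beliefs and Decisions under Continuous Observation

Before $\sigma\wedge\zeta$, the benchmark observer's belief in $\Theta=1$ is a function $\mu(t,X_t)$. In Model II, $\mu=\mathbb P_x(\tau<\infty)$. In Model I,

$$
\frac{\mu}{1-\mu}=\frac p{1-p}\,e^{\rho(x-x_0-mt)},
$$

and we put $b=b_0+\rho\mu$ and $\gamma=\lambda\mu$.

In both models, up to $\zeta$ and in the filtration generated by $X$ and the shock, $X$ solves $dX=b\,dt+dB$ for a Brownian motion $B$ and is killed at rate $\gamma$. To compute expectations of quantities determined by time $\zeta$, we may continue this diffusion past $\zeta$. Write

$$
\mathcal L=\partial_t+\tfrac12\partial_{xx}+b\,\partial_x-\gamma .
$$

The verdicts $0$ and $1$ cost $g_0=C_1\mu$ and $g_1=C_0(1-\mu)$. Put $g=g_0\wedge g_1$. The benchmark observer may decide at any time up to $\sigma$, where she acts just ahead of the event. Her value is

$$
V(t,x)=\inf_{t\le T\le\sigma}\mathbb E_{t,x}\big[C_d(T\wedge\zeta-t)+C_r\mathbf 1_{\{\zeta\le T\}}+g(T,X_T)\mathbf 1_{\{T<\zeta\}}\big].
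$$

Let $u=g-V\ge0$ be her gain from continuing, with $u=0$ for $x\ge\eta$. Let $\mathcal C=\{u>0\}$, and let $T^*$ be the exit time of $(s,X_s)$ from $\mathcal C$.

We use the following standard facts about optimal stopping of a nondegenerate diffusion with bounded smooth coefficients [15–17].

- The value $V$ is continuous on $\{x\le\eta\}$, and $T^*$ is optimal.
- In $\mathcal C$, the value is smooth and solves $\mathcal LV+C_d+\gamma C_r=0$.
- On open subsets of $\{x<\eta\}$ where $g$ is smooth, $V\in W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$. In particular, $V_x$ is continuous there (smooth fit), and Itô's formula applies [18, §2.10].

The kink $\{g_0=g_1,\ x<\eta\}$ lies in $\mathcal C$, because waiting there for a time $h$ gains order $\sqrt h$ and costs $O(h)$. Since $\mathcal L(1-\mu)=0$, the functions $u_\theta=g_\theta-V$ satisfy, in $\mathcal C$,

$$
\mathcal Lu_\theta=f_\theta,\qquad f_0=C_d+\gamma(C_r-C_1),\qquad f_1=C_d+\gamma C_r. \tag{1}
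$$

Write $f=f_\theta$ where $g=g_\theta$, so that $C_d\le f\le K$.

The *regret* of a policy is its excess risk without the fees:

$$
\operatorname{Reg}(\pi)=R(\pi)-c\,\mathbb EN-V(0,x_0).
$$

If $R(\pi)<\infty$, Itô's formula for the bounded function $V$, with localization, gives

$$
\begin{aligned}
\operatorname{Reg}(\pi)={}&\mathbb E\int_0^{T\wedge\sigma\wedge\zeta}f\,\mathbf 1_{\{(s,X_s)\notin\mathcal C\}}\,ds+\mathbb E\big[u_{\hat\theta}(T,X_T);\,T<\sigma\wedge\zeta\big]\\
&+\mathbb E\big[\Gamma-g(\sigma,\eta);\ \sigma\le T,\ \sigma<\zeta\big].
\end{aligned}\tag{2}
$$

Here $\Gamma$ is the loss, other than fees, incurred from time $\sigma$ on. The event occurs at $\sigma$ with conditional probability $\mu(\sigma,\eta)$. Hence the last integrand has conditional mean at least $(C_r-C_1)\mu(\sigma,\eta)$, and all three terms of (2) are nonnegative.

> **Boundary types.** An endpoint of a time slice of $\mathcal C$ has *type 1* if it lies below $\eta$. An endpoint at $\eta$ has *type 2* if $u_x(t,\eta-)=0$, and *type 4* if $u_x(t,\eta-)<0$.

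The labels will turn out to be the relative sampling costs of the three types.

**Lemma 1 (The benchmark continuation set).** There are $t_\infty\le\infty$ and locally Lipschitz functions $x_-<x_+\le\eta$ such that $\mathcal C$, if nonempty, equals $\{t<t_\infty,\ x_-(t)<x<x_+(t)\}$. Put

$$
w=x_+-x_-,\qquad d(t,x)=\min\{x-x_-(t),\ x_+(t)-x\}.
$$

1. We have $w\le K$. Each boundary moves outward with speed at most $K$ and inward with speed at most $K/w$. If $t_\infty<\infty$, then $w(t)\to0$ as $t\uparrow t_\infty$.
2. On $\mathcal C$, we have $\mu\ge k$ and $kd^2\le u\le Kd$.
3. There is a set $\mathcal E\subset\mathbb R$ of at most two times such that each boundary has constant type on every time interval avoiding $\mathcal E$. For some $r_0\in(0,1/16]$, the function $r(t)=r_0\min\{1,\operatorname{dist}(t,\mathcal E)\}^2$ satisfies $w\ge4\sqrt r$. Moreover, in the *layer* $\{0<d<r\}$ along a boundary:
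   - for type 1, $u\le Kd^2$ and $\eta-x\ge\sqrt r$;
   - for type 2, $u\le Kd^2$;
   - for type 4, $u\ge rd$.

**Proof:** In Model II put $z=x$. In Model I define $z$ by $\mu/(1-\mu)=(C_0/C_1)e^{\rho z}$. Then $z=x-mt+\text{const}$, the kink is at $z=0$, and the threshold is at $\beta_t=\beta_0-mt$. Let $Z$ be the series in this coordinate. Its drift, $\mu$ and $\gamma$ depend on $z$ only.

*The stationary case.* In Model II, and in Model I with $\eta=\infty$ or $m=0$, the gain $u$ also depends on $z$ only. On a component of $\{u>0\}$ that misses the kink, (1) would give $u=-\mathbb E\int_0^{T^*\wedge\zeta}f\,ds<0$. So $\{u>0\}$ is an interval.

This interval is bounded. Otherwise, start far out and run $Z$ until it has moved one unit. By (1), $u(z)\le\max g(z\pm1)-k$, which is negative because $g\to0$ at an infinite end of the state space.

By (1), $u$ is $C^2$ up to each endpoint. At an endpoint of type 1 or 2 we have $u'=0$ and $u''=2f>0$. All claims follow, with $\mathcal E=\emptyset$ and $r\equiv r_0$ small.

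It remains to treat Model I with $m>0$ and $\eta<\infty$. Write $u=u(z,\beta)$, and measure time from the current state.

*Step 1: the slices.* Raising the threshold admits more stopping times. So $u$ is nondecreasing in $\beta$ and is bounded by the gain for $\eta=\infty$. In particular, $z$ is bounded on $\mathcal C$. For $\beta\le0$, we have $g=g_0$ at all reachable states, so $u=0$.

Let $\beta>0$. In $\mathcal C$, away from the kink, (1) gives

$$
\tfrac12u_{zz}+(b-m)u_z=f+\gamma u+mu_\beta\ge C_d. \tag{3}
$$

Thus $u(\cdot,\beta)$ has no positive local maximum except at $0$, and the slice is an interval $(z_-(\beta),z_+(\beta))\ni0$. These intervals shrink in time.

Integrate (3) from the endpoints, using $u_z(z_-)=0$ and $u_z(z_+-)\le0$. This gives $u_z\ge k(z-z_-)$ and $u\ge k(z-z_-)^2$ on $(z_-,0)$, and $u\ge k(z_+-z)^2$ on $(0,z_+)$.

*Step 2: upper bounds.* The time $T^*$ is at most the exit time from the current slice, so $\mathbb ET^*\le Kd$. The displacement $Z_{T^*}-z$ is bounded by $d$ on one side and has mean $O(d)$. Hence

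$$
u\le K\,\mathbb E|Z_{T^*}-z|+K\,\mathbb ET^*\le Kd.
$$

In particular, $kz_-^2\le u(0,\beta)\le K\beta$, so $w\to0$ as $\beta\downarrow0$.

Let $\sigma_h$ be the first time that $Z$ comes within $h$ of the threshold. Using $T^*\wedge\sigma_h$ in the problem with threshold $\beta-h$ gives

$$
0\le u(z,\beta)-u(z,\beta-h)\le Kh\,\mathbb P(\sigma_h<T^*). \tag{4}
$$

So $|V_\beta|\le K$. Reading (1) as an ordinary differential equation started at $z_-$, we see that $V_z$ and $V_{zz}$ are bounded on $\mathcal C$. Smooth fit now gives $u\le u_0\le K(z-z_-)^2$ on the slice. If $z_+<\beta$, it also gives

$$
|\partial_zu_1|\le K(z_+-z),\qquad u\le u_1\le K(z_+-z)^2. \tag{5}
$$

*Step 3: the upper boundary.* Let $\mathbb E^0$ denote expectation given $\Theta=0$. A change of measure shows that $v=u_1/(1-\mu)$ equals

$$
v(z,\beta)=\sup_{T\le\sigma}\mathbb E^0\Big[C_0(1-e^{\rho Z_T})^+-\int_0^T(C_d+C'e^{\rho Z_s})\,ds\Big],
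$$

where $C'=(C_d+\lambda C_r)C_0/C_1$. Given $\Theta=0$, the drift of $Z$ is constant, so lowering both $z$ and $\beta$ by $h$ leaves $\sigma$ unchanged. Keeping the same stopping time, we obtain for $(z,\beta)$ in the continuation set

$$
v(z-h,\beta-h)\ge v(z,\beta)+k(h\wedge1)\,\mathbb E^0T^*. \tag{6}
$$

Since $v=0$ on $[z_+,\beta]$, this implies $z_+(\beta-h)\ge z_+(\beta)-h$. Thus $z_+$ is 1-Lipschitz and $\beta-z_+(\beta)$ is nondecreasing.

If $z_+<\beta$, apply (5) at $z_-$, where $|\partial_zu_1|=|g_1'-g_0'|\ge k$. This gives $w\ge k$, so $z_+=\beta$ for small $\beta$. As $z_+$ is bounded, there is $\beta^*\in(0,\infty)$ such that $z_+=\beta$ exactly when $\beta\le\beta^*$.

Starting near $(\beta^*,\beta^*)$, the continuation set contains, for a fixed time, a strip of fixed width below the Lipschitz curve $z_+$. Hence $\mathbb E^0T^*\ge k(z_+-z)$ there. Applying (6) at $\beta^*$ gives, for some $y_0>0$,

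$$
u_1(\beta-y,\beta)\ge k\min\{1,\beta^*-\beta\}\,y\qquad(0<\beta<\beta^*,\ 0<y\le y_0). \tag{7}
$$

Since $u=u_1$ when $y\le\beta$, these endpoints have type 4.

For $\beta$ slightly above $\beta^*$ and $z$ near $z_+$, (6) gives $-(v_z+v_\beta)\ge k(z_+-z)$. Together with $v_\beta\ge0$ and (5), this gives $0<-v_z\le K(z_+-z)$. The level curves of $v$ therefore have slope $dz/d\beta=-v_\beta/v_z\le1-k$. Letting the level decrease to zero, and using monotonicity for larger $\beta$, we get

$$
\beta-z_+(\beta)\ge k\min\{1,\beta-\beta^*\}\qquad(\beta>\beta^*). \tag{8}
$$

*Step 4: the lower boundary.* Let $h<w/4$. If $\sigma_h<T^*$, then either $T^*>w/(4m)$, or $Z$ enters the upper half of the initial slice before reaching its lower endpoint. Each alternative has probability at most $K(z-z_-)/w$.

By (4), $u_\beta\le K(z-z_-)/w$. By Step 1, the level curves of $u$ near $z_-$ then have slope at most $K/w$ in absolute value, and so does their limit $z_-$.

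This proves parts 1 and 2. For part 3, let $\mathcal E$ consist of the times at which $\beta_t=\beta^*$ and $\beta_t=0$. The claims follow, for small $r_0$, from Step 2, (7), (8) and $w\ge\min\{\beta,\beta^*\}$. $\square$

Write $d_s=d(s,X_s)$ and $H=1+\log^+\big(1/(d+r)\big)$.

**Lemma 2 (Time spent near the boundary).** For every starting point $(t,x)\in\mathcal C$ and every $h>0$,

$$
\mathbb E[T^*-t]\le Kd,\qquad \mathbb P\Big(\sup_{t\le s\le T^*}d_s\ge h\Big)\le\frac{Kd}h, \tag{9}
$$

$$
\mathbb E\int_t^{T^*}d_s^{-3/2}ds\le K,\qquad \mathbb E\int_t^{T^*}(d_s+c)^{-2}ds\le KL. \tag{10}
$$

These estimates use only a bound on the drift of $X$. From the fixed starting point $(0,x_0)\in\mathcal C$, we also have, for every stopping time $S\le T^*$,

$$
\mathbb E\log\frac1{r(T^*)}+\mathbb E\int_0^{T^*}\frac{ds}{(d_s+r(s))^2}+\mathbb E H(S,X_S)\le K. \tag{11}
$$

**Proof:** We have $2d=w-|2x-x_+-x_-|$. By Tanaka's formula and Lemma 1, $d_s$ is a Brownian motion plus a continuous finite-variation process whose increments are at most $K_1\,ds$, for some constant $K_1$. For increasing $\phi\in C^2$, the process

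$$
\phi(d_s)-\int_t^s\big(\tfrac12\phi''+K_1\phi'\big)(d_{s'})\,ds'
$$

is therefore a local supermartingale up to $T^*$. Since $d$ is bounded, the choice $\phi(y)=1-e^{-4K_1y}$ gives (9). The choices $\phi(y)=\sqrt y$ and $\phi(y)=\log(y+c)$ give (10).

For (11), fix $s_0\in\mathcal E$ with $s_0\ge0$, and let $h$ be small. Within time $h$ of $s_0$, each boundary stays within $K\sqrt h$ of its position at $s_0$. For $s_0=t_\infty$, this follows from $(w^2)'\ge-K$ and the bound on outward speed.

Thus $|T^*-s_0|\le h$ requires either that $X_{s_0}$ lie within $h^{1/4}$ of a boundary position, or that $X$ oscillate by $h^{1/4}/2$ within time $h$ of $s_0$. By Girsanov's theorem and the Cauchy–Schwarz inequality, this has probability at most $Kh^{1/8}$. For $s_0=0$, the first alternative is excluded because the start is interior. Hence $\mathbb E\log(1/r(T^*))<\infty$.

Finally, $r$ is Lipschitz, so the supermartingale argument applies to $\log y_s$ with $y_s=d_s+r(s)+h$. It gives

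$$
\mathbb E\log\frac1{y_S}+\frac14\,\mathbb E\int_S^{T^*}y_s^{-2}ds\le K+\mathbb E\log\frac1{r(T^*)}.
$$

Let $h\downarrow0$, and use this both for the given $S$ and for $S=0$. $\square$

### 3.2 The Sampling Clock

For $s>0$ put

$$
\ell(s)=\max\{\log(s^2/c),\sqrt L\},\qquad a_1(s)=\ell(s)-\tfrac32\log\ell(s),\qquad a_2=a_4=L+\tfrac12\log L.
$$

> **The policy $\pi_c$.** Suppose that the reading at an epoch $t$ is $x$.
>
> If $u(t,x)\le cL$, stop. Declare $1$ exactly when $x<\eta$ and $\mu(t,x)\ge C_0/(C_0+C_1)$.
>
> Otherwise, take the next sample after a time
> $$\delta_c(t,x)=\min\Big\{\underbrace{\frac{d^2}{2\ell(d)-3\log\ell(d)}}_{\text{surprise}},\ \underbrace{\frac{(\eta-x)^2}{2L+\log L}}_{\text{suspense}}\Big\}.$$

The formula defines $\delta_c$ on all of $\mathcal C$. To count samples, we use a clock that runs at rate $1/\delta_c$ near the boundary. Put

$$
\varepsilon_1=\varepsilon_2=k_0\sqrt{cL},\qquad \varepsilon_4=k_0cL,\qquad \nu_i(s)=\frac{2a_i(s)}{s^2}\mathbf 1_{\{s>\varepsilon_i\}}.
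$$

By Lemma 1, we can fix $k_0$ so small that $u>cL$ implies $d\ge2\varepsilon_i$ in a layer of type $i$. Let $\nu(t,x)=\nu_i(d)$ in such a layer, and $\nu=0$ outside the layers. The expected remaining clock is

$$
G(t,x)=\mathbb E_{t,x}\int_t^{T^*\wedge\zeta}\nu(s,X_s)\,ds.
$$

Let $q_i$ be the probability, from $(0,x_0)\in\mathcal C$, that $T^*<\zeta$ and the exit point has type $i$. Define

$$
\kappa=q_1+2q_2+4q_4>0,\qquad \kappa'=3q_1+q_2+2q_4,\qquad n_c=\kappa L^2-\kappa'L\log L.
$$

We classify the points of $\mathcal C$ in three ways.

- A point is *core* if $d\le r/4$, and *outer* otherwise.
- It is *hard* if it is a core point in a layer of type 2 or 4, and *soft* otherwise.
- It is *late* if it is hard with $d<2\varepsilon_i$, or soft with $\log(d^2/c)<\sqrt L$.

**Lemma 3 (The total clock).** Suppose $(0,x_0)\in\mathcal C$.

1. $G\le KL^2$ on $\mathcal C$.
2. $G(0,x_0)=n_c+O(L)$.
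3. $G\le u/(2c)+KLH$ on $\mathcal C$, and $G\le KLH$ at late points.

**Proof:** Part 1 follows from $\nu\le KL(d+c)^{-2}$ and (10).

In a layer of type $i$, put

$$
\psi(t,x)=\int_d^{r(t)}2(s-d)\,\nu_i(s)\,ds,
$$

and put $\psi=0$ elsewhere in $\mathcal C$. This function vanishes at times near $\mathcal E$. For fixed $c$, both $\psi$ and $\psi_x$ are continuous, the derivatives $\psi_t$ and $\psi_{xx}$ are bounded, and $\frac12\psi_{xx}=\nu$ almost everywhere.

In a layer, $\psi$ and its partial derivatives in $d$ and $r$ are $O(L/d)$. The boundary speed is at most $K/w\le Kd^{-1/2}$. Therefore $|\mathcal L\psi-\nu|\le KLd^{-3/2}$. Itô's formula and (10) give, uniformly on $\mathcal C$,

$$
G(t,x)=\mathbb E_{t,x}\big[\psi(T^*,X_{T^*});\,T^*<\zeta\big]-\psi(t,x)+O(L). \tag{12}
$$

Put $n_i=\int_0^12s\,\nu_i(s)\,ds=4\int_{\varepsilon_i}^1a_i(s)\,ds/s$. Direct integration gives

$$
n_1=L^2-3L\log L+O(L),\qquad n_2=2L^2-L\log L+O(L),\qquad n_4=4L^2-2L\log L+O(L).
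$$

On a boundary of type $i$, we have $0\le n_i-\psi\le KL\log(1/r)$. Also $\psi(0,x_0)=O(L)$. Part 2 now follows from (11) and (12).

For part 3, first suppose $d+r\le c^{1/8}$. Then $H\ge L/8$, and part 1 suffices. Next suppose $d\ge c^{1/4}$. Then the point is not late, and $u/(2c)\ge kc^{-1/2}\ge G$.

In the remaining case, $d<c^{1/4}$ and $r>c^{1/8}/2$, so the point is a core point of some type $i$. An exit of another type requires either $T^*-t\ge r(t)$ or $\sup d_s\ge r(t)$. By (9), this has probability $O(c^{1/8})$. Thus (12) gives

$$
\begin{aligned}
G&\le\int_0^d2s\,\nu_i(s)\,ds+\int_d^r2d\,\nu_i(s)\,ds+\int_r^12s\,\nu_i(s)\,ds+KL\\
&\le4a_i(d)\log^+(d/\varepsilon_i)+KLH.
\end{aligned}
$$

At a late point, the first term on the last line is $O(L)$.

In general that term is at most $8L\log^+y$, where $y=d/\varepsilon_i$. If $y\ge1$, Lemma 1 gives $u/c\ge krLy$ for each type. The inequality $\log y\le\alpha y+\log(1/\alpha)$, with $\alpha=kr/16$, bounds the term by $u/(2c)+KLH$. $\square$

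The next lemma shows that one sample pays for about one unit of the clock, and that any attempt to cover more is paid for in regret. For a wait of length $\Delta$ from $(t,x)\in\mathcal C$, put $S_\Delta=(t+\Delta)\wedge T^*\wedge\zeta$ and

$$
\Lambda(\Delta)=\mathbb E\int_t^{S_\Delta}\nu\,ds,\qquad
J(\Delta)=\mathbb E\int_t^{S_\Delta}\Big(\frac1{(d_s+c)^2}+\frac L{(d_s+r(s))^2}\Big)ds,
$$

$$
Q(\Delta)=\mathbb E\Big[C_d\int_t^{(t+\Delta)\wedge\sigma\wedge\zeta}\mathbf 1_{\{(s,X_s)\notin\mathcal C\}}ds+(C_r-C_1)\mu(\sigma,\eta)\mathbf 1_{\{\sigma\le t+\Delta,\ \sigma<\zeta\}}\Big].
$$

Thus $\Lambda$ is the clock consumed, $J$ is an error term, and $Q$ is a lower bound on the contribution of the wait to (2).

**Lemma 4 (One rendezvous).** Let $(t,x)\in\mathcal C$, $\delta=\delta_c(t,x)$ and $a=d^2/(2\delta)$, so that $\sqrt L/2\le a_1(d)\le a\le2L$.

1. If the point is not late, then for every $\Delta>0$,
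$$\Lambda(\Delta)+\min\{1,|\Delta/\delta-1|\}\le1+\frac{Q(\Delta)}{2c}+KJ(\Delta).$$
2. If $u(t,x)>cL$, then $1\le\Lambda(\delta)+KJ(\delta)$.
3. If $u(t,x)>cL$, the following hold on $[t,t+\delta]$ for the unkilled path, using only a bound on its drift:
   - it leaves $\mathcal C$ with probability at most $4e^{-\sqrt L/64}$;
   - $\mathbb E\int_t^{(t+\delta)\wedge T^*}(d_s+c)^{-2}ds\ge k/a$;
   - its expected time outside $\mathcal C$ and its probability of reaching $\eta$ are both at most $Kc/a$.

**Proof:** In all three parts, $d\ge c$, and a core point of type $i$ has $d\ge2\varepsilon_i$. Put $\delta^\circ=d^2/(2a_1(d))\ge\delta$.

Note that $a_1(d)\ge L/3$ when $d\ge c^{1/4}$. Treating $d<c^{1/4}$ separately, we obtain $\delta^\circ\le K/L$. In the same way, $\delta=\delta^\circ$ at core points of type 1, where $(\eta-x)^2\ge4d$. At hard points, $\eta-x=d$ and $a_1(d)\le a_4$. Hence $\delta=1/\nu$ at all core points under consideration.

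*Short waits.* Let $\Delta\le2\delta^\circ$, so that $d^2/\Delta\ge\sqrt L/2$. Since $(w^2)'\ge-K$ and $w(t)\ge2d$, we have $w\ge d$ throughout the wait. Restart $B$ at time $t$. The signed distances from $X_{t+s}$ to the two boundaries then differ from their initial values by

$$
\pm B_s+O(s/d),\qquad 0\le s\le\Delta. \tag{13}
$$

Let $\Omega=\{\sup_{s\le\Delta}|B_s|\le d/4\}$. On $\Omega$ we have $d/2<d_{t+s}<3d/2$. Also, $r$ changes by at most $d/8$ during the wait. Moreover,

$$
\mathbb P(\Omega^c)\le4e^{-d^2/(32\Delta)},\qquad\text{so}\qquad L^2\,\mathbb P(\Omega^c)\le K\Delta/d^2. \tag{14}
$$

This proves the first two claims of part 3. Since $\gamma$ is bounded, it also gives

$$
J(\Delta)\ge k\Delta\big(d^{-2}+L(d+r)^{-2}\big). \tag{15}
$$

Apply the strong Markov property when $|B|$ first reaches $d/4$. By Lemma 3(1) and (14), the event $\Omega^c$ contributes at most $K\Delta/d^2$ to $\Lambda(\Delta)$.

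At an outer point $d+r<5d$, so

$$
\Lambda(\Delta)\le KL\Delta/d^2\le KJ(\Delta)\quad(\Delta\le2\delta^\circ),\qquad J(\delta)\ge k. \tag{16}
$$

At a core point, take $\Delta\le2\delta$. On $\Omega$ the path stays in the same layer, its distance to the boundary exceeds $\varepsilon_i$, and $a_i$ changes by $O(1)$. By (13),

$$
\delta\,\nu(t+s,X_{t+s})=1\mp\frac{2B_s}d+O\Big(\frac{B_s^2}{d^2}+\frac1a\Big).
$$

The linear term has mean zero on the symmetric event $\Omega$, and killing contributes a factor $1-O(\Delta)$. Hence

$$
|\Lambda(\Delta)-\Delta/\delta|\le K\Delta/d^2\le KJ(\Delta)\qquad(\Delta\le2\delta). \tag{17}
$$

Part 2 follows from (16) and (17).

*Overshoot.* Let $\bar\Phi$ be the standard normal tail. For $y\ge1$, we have $\bar\Phi(y+O(1/y))\asymp y^{-1}e^{-y^2/2}$. So for $\Delta\le2\delta^\circ$ and $\xi=d^2/(2\Delta)$, (13) gives

$$
\int_0^\Delta\mathbb P\big((t+s,X_{t+s})\notin\mathcal C\big)\,ds\asymp\int_0^\Delta\bar\Phi(d/\sqrt s)\,ds\asymp d^2\xi^{-5/2}e^{-\xi}. \tag{18}
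$$

By the definition of $a_1=a_1(d)$, we have $d^2a_1^{-3/2}e^{-a_1}\le Kc$. This quantity is also at least $kc$ when $\log(d^2/c)\ge\sqrt L$. Since $a\ge a_1$, (18) at $\Delta=\delta$ is at most $Kc/a$.

By the reflection principle and $\delta\le K/L$,

$$
\mathbb P(\sigma\le t+\delta)\le2\bar\Phi\big(\sqrt{2a_4}-K\sqrt\delta\big)\le Ka_4^{-1/2}e^{-a_4}\le Kc/L.
$$

This completes part 3.

*Long waits.* Suppose the point is not late. Put $\delta'=\delta$ at core points and $\delta'=\delta^\circ$ at outer points, and let $a'=d^2/(2\delta')$. Take $\Delta=(1+\alpha)\delta'$ with $0\le\alpha\le1$, so that $\xi\le a'-\alpha a'/2$.

The killing rate is bounded, and $\mu(\sigma,\eta)\ge k$ on $\{\sigma\le t+1\}$. Therefore $Q(\Delta)$ is at least a constant times $\mathbb P(\sigma\le t+\Delta)$. It is also at least a constant times (18), since the time outside $\mathcal C$ after $\sigma$ is at most $\mathbf 1_{\{\sigma\le t+\Delta\}}$.

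Use (18) at soft points, and $\mathbb P(\sigma\le t+\Delta)\ge k\xi^{-1/2}e^{-\xi}$ at hard points. In both cases,

$$
Q((1+\alpha)\delta')\ge\frac{kc}{a'}\,e^{\alpha a'/2}. \tag{19}
$$

We can now prove part 1 by cases.

- If $\Delta>2\delta'$, then (19) with $\alpha=1$ gives $Q(\Delta)/(2c)\ge ke^{\sqrt L/4}/L$. This exceeds $\Lambda(\Delta)$ by Lemma 3(1).
- If the point is outer and $\Delta\le2\delta'$, use (16).
- If the point is core and $\Delta\le\delta$, use (17).
- If the point is core and $\Delta=(1+\alpha)\delta$ with $0\le\alpha\le1$, then by (17) the left side is at most $1+2\alpha+KJ(\Delta)$. The inequality $2y\le\frac k2e^{y/2}+K$ at $y=\alpha a$, with (19), gives $2\alpha\le Q(\Delta)/(2c)+K/a$. Finally, $1/a\le KJ(\Delta)$ by (15). $\square$

### 3.3 The Optimal Policy

We measure the departure of a policy from the rendezvous $\delta_c$ by

$$
\operatorname{Dev}(\pi)=\mathbb E\sum_{j=1}^N\min\Big\{1,\ \Big|\frac{t_j-t_{j-1}}{\delta_c(t_{j-1},X_{t_{j-1}})}-1\Big|\Big\}.
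$$

A term is set to $1$ if $(t_{j-1},X_{t_{j-1}})\notin\mathcal C$.

**Theorem 1 (The optimal rendezvous and its price).** Consider Model I or Model II with the risk of Section 2, and suppose $(0,x_0)\in\mathcal C$. There are $K<\infty$ and $c_0>0$ such that the following hold for $0<c<c_0$.

1. *(Attainment)* The policy $\pi_c$ satisfies $\mathbb EN\le n_c+KL$ and $\operatorname{Reg}(\pi_c)\le KcL$.

2. *(Converse)* Every policy of finite risk satisfies
$$\mathbb EN+\frac{\operatorname{Reg}(\pi)}{2c}\ge n_c+\operatorname{Dev}(\pi)-KL.$$

3. *(Optimal risk)* We have
$$\inf_\pi R(\pi)=V(0,x_0)+c\Big[(q_1+2q_2+4q_4)L^2-(3q_1+q_2+2q_4)L\log L+O(L)\Big].$$

4. *(Necessity of the schedule)* If $R(\pi)\le\inf R+McL$ for some $M\ge0$, then
$$|\mathbb EN-n_c|+\operatorname{Dev}(\pi)+\frac{\operatorname{Reg}(\pi)}c\le K(1+M)L.$$

**Proof:** Call the wait between two consecutive epochs a *step*. Its length is known when it starts, so Lemma 4 applies conditionally, by the strong Markov property. Write $\Lambda_j,J_j,Q_j$ for the quantities of step $j$. By (10) and (11), the steps that start before $T^*\wedge\zeta$ satisfy

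$$
\mathbb E\sum_jJ_j\le KL. \tag{20}
$$

*Converse.* Regard $T$ as an epoch, so that a final wait without a sample is also a step. At most $N+1$ steps start before $\tau$.

Let $S$ be the first epoch that equals $T$, or is at a late point, or is at least $T^*\wedge\zeta$. The sums below run over the steps that start before $S$. These steps start before $\tau$, since $T^*\wedge\zeta\le\tau$. Apply Lemma 4(1) to each of them, and bound the deviation of every other step by $1$. This gives

$$
\mathbb E\sum_j\Lambda_j+\operatorname{Dev}(\pi)\le\mathbb EN+1+\frac1{2c}\,\mathbb E\sum_jQ_j+KL.
$$

By Lemma 3(3) and (11), the rest of the clock satisfies

$$
\begin{aligned}
G(0,x_0)-\mathbb E\sum_j\Lambda_j&=\mathbb E\big[G(S,X_S);\,S<T^*\wedge\zeta\big]\\
&\le\frac1{2c}\,\mathbb E\big[u(T,X_T);\,T<\sigma\wedge\zeta\big]+KL.
\end{aligned}
$$

The steps are disjoint subintervals of $[0,T]$, and $u_{\hat\theta}\ge u$. So (2) gives

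$$
\mathbb E\sum_jQ_j+\mathbb E\big[u(T,X_T);\,T<\sigma\wedge\zeta\big]\le\operatorname{Reg}(\pi).
$$

These three inequalities and Lemma 3(2) prove part 2.

*Attainment.* Let $N'$ be the number of steps of $\pi_c$ that start before $T^*\wedge\zeta$. Lemma 4(2), Lemma 3(2) and (20) give

$$
\mathbb EN'\le G(0,x_0)+KL\le n_c+KL.
$$

The path may leave $\mathcal C$ and return between two samples, so we must also count later steps. For this purpose, run the plan on the whole path of the original model, ignoring $\tau$. In Model I, condition on $\Theta$. In both models the drift is bounded, so (9), (10) and Lemma 4(3) apply.

Divide the steps into *rounds*. A round ends when the policy stops, or at the end of the first step of that round during which the path leaves $\mathcal C$. Write $a^{(j)}$ for the value of $a$ in step $j$. Conditionally on the past, each round has the following properties.

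- Its expected duration is at most $K$, by (9) and $\delta_c\le K/L$.
- The expected sum of $1/a^{(j)}$ over its steps is at most $KL$, by Lemma 4(3) and (10).
- Its expected number of steps is at most $KL^2$, because $a^{(j)}\le2L$.
- Another round follows with probability at most $KL^2e^{-\sqrt L/64}\le L^{-2}$.

The rounds after the first therefore contain $O(1)$ steps in expectation. Every purchased sample ends a step that either is counted in $N'$ or belongs to a later round. Hence $\mathbb EN\le n_c+KL$.

The same properties show that $\mathbb E\sum_j1/a^{(j)}\le KL$ over all rounds, and that the expected remaining duration from any epoch is at most $K$. By Lemma 4(3), the expected time outside $\mathcal C$ before $T$ and the probability $\mathbb P(\sigma\le T)$ are both at most $KcL$.

The conditional mean of $\Gamma$ is at most $K$, by the bound on the remaining duration. So the first and third terms of (2) are $O(cL)$. In the second term, $u_{\hat\theta}=u\le cL$ by the definition of $\pi_c$. This proves part 1.

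*Consequences.* Part 1 gives $R(\pi_c)\le V(0,x_0)+cn_c+KcL$. Part 2 gives

$$
R(\pi)\ge V(0,x_0)+cn_c+c\operatorname{Dev}(\pi)+\tfrac12\operatorname{Reg}(\pi)-KcL.
$$

Part 3 follows, as do the bounds on $\operatorname{Dev}$ and $\operatorname{Reg}$ in part 4. The bound on $\mathbb EN$ then follows from $c\,\mathbb EN=R(\pi)-V(0,x_0)-\operatorname{Reg}(\pi)$. $\square$

To leading order, Theorem 1 charges $L^2$ samples for a decision made at a free boundary, and $4L^2$ for a decision forced by the threshold. Two effects account for the factor four. Stopping at distance $d$ from a free boundary loses order $d^2$, whereas at a type 4 boundary it loses order $d$, so the decision-maker must follow the path through twice as many scales. In addition, crossing the threshold incurs a fixed penalty, while crossing a free boundary wastes only a little time. This doubles the average number of samples per scale. At a type 2 boundary only the second effect is present.

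Part 4 applies in particular to any exactly optimal policy. Such a policy takes order $L^2$ samples, and its relative departures from $\delta_c$, each capped at one, add up to only $O(L)$ in expectation. By contrast, a positive first rendezvous that does not depend on $c$ has regret bounded away from zero, by (2). So in our setting no fee-independent formula, such as that of [1, Theorem 3], is optimal for small $c$.

The theorem also solves the problem with a sampling budget in place of a fee. Let $\operatorname{Reg}^*(n)$ be the infimum of the regret over policies with $\mathbb EN\le n$.

**Corollary 1 (A budget of samples).** Under the assumptions of Theorem 1, as $n\to\infty$,

$$
\operatorname{Reg}^*(n)\asymp n^{\frac12-\frac{\kappa'}{4\kappa}}\,e^{-\sqrt{n/\kappa}}.
$$

In particular, for the Wiener test started in its continuation set,

$$
\inf_\pi R(\pi)=V(0,x_0)+c\big(L^2-3L\log L+O(L)\big),\qquad \operatorname{Reg}^*(n)\asymp n^{-1/4}e^{-\sqrt n}.
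$$

**Proof:** The regret of a given policy does not depend on $c$. Let $K$ be the constant of Theorem 1.

If we choose $c$ with $n_c+KL=n$, part 1 gives $\operatorname{Reg}^*(n)\le KcL$. If we choose $c$ with $n_c-(K+1)L=n$, part 2 gives $\operatorname{Reg}^*(n)\ge2cL$. Both choices are possible for large $n$, and both satisfy

$$
L=\sqrt{n/\kappa}+\frac{\kappa'}{4\kappa}\log n+O(1).
$$

Substituting into $cL=Le^{-L}$ gives the rate. In the Wiener test $q_1=1$, so $\kappa=1$ and $\kappa'=3$. $\square$

## 4 Conclusions

For two families of diffusion models, we determined the optimal risk of timely decision making up to $O(c\log(1/c))$, and identified the sampling schedule that every policy of this accuracy must follow on average. The schedule needs only the solution of one stopping problem, which does not involve the fee.

The results are asymptotic, and we have not estimated how small $c$ must be. They do not cover Model I with a finite threshold and $m<0$, where the proof of Lemma 1 does not apply. Nor do they cover series whose likelihood ratio depends on the unobserved path between samples. In such models, sampling loses evidence as well as time.
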